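# Storage capacity of stationary period-two cycles in a recurrent network with dominant sequential synapses and Hebbian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The load of Hebbian patterns tolerated by cycles of period two is determined for the synchronous network of Metz and Theumann. A cyclic sequence of $c$ patterns is stored with Hebbian weight $\nu$ and symmetric sequential weight $1-\nu$, and each unit has a self-interaction $J_0$. For even $c\ge4$ and $0\le\nu<1/2$, the capacity of the stationary process, optimised over $J_0$ and the synaptic noise $T>0$, is proved to be $\alpha_c=9(1-\nu)^2$. Below this load there are cycles that stay coherent for exponentially long times, for suitable $T$ and sufficiently inhibitory $J_0$ ($J_0\le-13$ suffices if $c\le10$). Above it the overlaps vanish for every $T>0$ and every $J_0$. For $\nu=0.1$ this gives $\alpha_c=7.29$, whereas cycles evolving from a stimulus had been observed up to $\alpha=0.5$. The stationary results take the long-time limit before the large-network limit. In the opposite order, an explicit stimulus is shown to sustain oscillations up to $\alpha=1.1$, for $c=10$, $\nu=0.1$, $T=0.2$ and $J_0\le-4$.

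## 1. Introduction

Attractor networks in which each pattern of a sequence is coupled symmetrically to its neighbours were introduced to account for correlated delay activity in the cortex [1, 2]. With synchronous updating and strong sequential synapses, such networks also have cycles of period two [3, 4]. A basic question about any attractor is how large a load $\alpha=p/N$, of $p$ patterns on $N$ units, it can tolerate. The familiar values are $0.138$ for Hebbian retrieval [5] and $0.269$ for asymmetric sequence processing [6].

Metz and Theumann [4] studied a recurrent network with one short symmetric sequence, a macroscopic number of Hebbian patterns and a self-interaction $J_0$. For $c=10$, $\nu=0.1$, $T=0.2$ and $J_0=-0.3$, their numerical solution of the mean-field dynamics shows a cycle that survives at $\alpha=0.5$ and decays at $\alpha=0.7$. They attributed this robustness partly to inhibition and partly to the Hebbian form of the noise, but slow relaxation prevented them from mapping the phases at finite load. We know of no later improvement of this load and of no upper bound.

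The stationary law of a synchronous symmetric network is a Gibbs measure on two consecutive states [7], which has been analysed with replicas for Little's model with a self-interaction [8]. Units that flip at every step see the couplings with reversed sign. For them the Hebbian noise is that of the anti-Hopfield model, treated with replicas in [9]. The free energy of Ising models with rotationally invariant couplings is known rigorously at high temperature [10, 11], and a variational formula for all temperatures has recently been announced [12]. Those results concern a single copy of the spins and are not used here.

The purpose of this paper is to find exactly how far the load can be raised by tuning $T$ and $J_0$. For the stationary process, with even $c\ge4$ and $\nu<1/2$, the answer is $9(1-\nu)^2$. At this load the lowest eigenvalue of the sequential couplings is absorbed into the spectrum of the noise. A spectral criterion does not by itself settle the question for binary units, since Hebbian retrieval takes place without any outlying eigenvalue. Both directions therefore need proof.

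The upper bound follows Nishimori's idea that a limit on inference restricts ordering at every temperature [13] (see [14] for recent work). We implement it by a conditioned second moment, a method developed for spiked Wigner and spiked covariance matrices in [15]. Here the signal is instead added to a Wishart matrix, and it has eigenvalues of both signs. Replica predictions for related inference problems are given in [16]. The lower bound uses a second moment for the network itself, which remains effective all the way up to $\alpha_c$.

The model is defined in section 2. In section 3 we show that at high load the sequence cannot increase the two-time partition function on the exponential scale. The results are stated and proved in section 4 and discussed in section 5.

## 2. The model

The $N$ units $\sigma_i=\pm1$ are updated simultaneously and independently according to

$$\Pr(\sigma_i^{t+1}\mid\sigma^t)=\tfrac12\big[1+\sigma_i^{t+1}\tanh\beta(J\sigma^t)_i\big],\qquad \beta=1/T.\tag{1}$$

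There are $p=\lfloor\alpha N\rfloor$ patterns, whose entries are independent unbiased signs. The $c$ condensed patterns are the columns of a matrix $\Xi$, and the other $M=p-c$ are the columns $X^\mu$ of a matrix $X$. With $W=XX^{\mathsf T}/N$, the couplings of [4] are

$$J_{ij}=(W+\Xi A\Xi^{\mathsf T}/N)_{ij}\quad(i\ne j),\qquad J_{ii}=J_0.\tag{2}$$

Here $A$ is the circulant matrix with $A_{\mu\mu}=\nu$, $A_{\mu,\mu\pm1}=1-\nu$ and all other entries zero. The overlap vector is $m=\Xi^{\mathsf T}\sigma/N$.

We take $c\ge4$ even and $0\le\nu<1/2$. The lowest eigenvalue of $A$ is then $-\lambda$, where $\lambda=2-3\nu\in(\frac12,2]$, with unit eigenvector $f_\mu=(-1)^\mu/\sqrt c$. The other eigenvalues lie in $[-\lambda',2-\nu]$, where $\lambda'=\lambda\cos(2\pi/c)$. Note that $9(1-\nu)^2=(1+\lambda)^2$.

For $T>0$ the chain (1) is reversible and has a unique stationary process. In it, two consecutive states have the law $\Pi(\sigma,\sigma')\propto\exp(\beta\sigma\cdot J\sigma')$ [7]. Given $\sigma^{t+1}$, the states $\sigma^t$ and $\sigma^{t+2}$ are independent samples of one product measure, so $m^{t+2}-m^t$ is of order $N^{-1/2}$. A stationary oscillation of the overlaps is thus a cycle of period two.

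For a symmetric matrix $Y$ define

$$Z(Y)=\sum_{\sigma,\sigma'}\exp\{\beta\,\sigma\cdot[Y+(J_0-\alpha)I]\sigma'\},\tag{3}$$

and let $w(\sigma,\sigma')$ be the summand for $Y=W$. Then

$$Z_A=Z(W+\Xi A\Xi^{\mathsf T}/N)=\sum_{\sigma,\sigma'}w(\sigma,\sigma')\,e^{\beta N m\cdot Am'}.\tag{4}$$

The matrix in the exponent of (4) differs from $J$ by a diagonal of order $1/N$. Hence $\Pi$ equals the normalised summand of (4) up to a bounded factor.

All parameters are fixed as $N\to\infty$, and "w.h.p." means with probability tending to one over the patterns. We say that a property *persists* if, for some $\kappa>0$ and w.h.p., the process satisfies it for all $0\le t\le e^{\kappa N}$ with probability at least $1-e^{-\kappa N}$. By a union bound, it is enough that the probability of failure at a single time be exponentially small, uniformly in time.

## 3. The two-time partition function approach

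In this section $A$ is any fixed symmetric $k\times k$ matrix, $\Xi$ has $k$ columns of signs, and $M=\alpha N+O(1)$. The entries of $X$ may be signs (B) or standard Gaussian variables (G). The values of $T>0$ and $J_0$ are arbitrary, and $\mathrm E$ denotes the average over patterns.

We use the following standard facts.

**(F1)** A vector $\xi$ of independent signs obeys $\mathrm Ee^{\xi\cdot h}\le e^{|h|^2/2}$. By Gaussian linearisation, $\mathrm E\exp(\frac\theta2|U^{\mathsf T}\xi|^2)\le(1-\theta)^{-k/2}$ for $0\le\theta<1$ and any $N\times k$ matrix with $\|U\|\le1$.

**(F2)** For both kinds of patterns, $\|W\|\to(1+\sqrt\alpha)^2$ in probability, and $\mathrm Ee^{\theta N\|W\|}\le e^{C\theta N}$ for small $\theta>0$. For $\alpha>1$ the lowest eigenvalue tends to $(\sqrt\alpha-1)^2$ and the spectrum tends to the Marchenko–Pastur law [17]. We write averages over this law as

$$\overline{g}=\frac{2\alpha}\pi\int_0^\pi g(y)\,\frac{\sin^2\phi}{y}\,d\phi,\qquad y=|\sqrt\alpha+e^{i\phi}|^2.\tag{5}$$

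**(F3)** Let the patterns be Gaussian and $\alpha>1$. Adding to $W$ an independent matrix of fixed rank, with fixed eigenvalues in $(1-\sqrt\alpha,1+\sqrt\alpha)$, does not change the limits of the extreme eigenvalues. This is theorem 2.1 of [18] for the law (5).

**(F4)** A function $F$ of independent signs or standard Gaussian variables obeys $\mathrm Ee^{F-\mathrm EF}\le\mathrm Ee^{C|\nabla F|^2}$, with a universal $C$ [19]. For signs, the components of $\nabla F$ are the changes under single flips.

Pattern $X^\mu$ contributes $\beta Nz_{\mu1}z_{\mu2}$ to the exponent in (4), where $z_\mu=(X^\mu\cdot\sigma,X^\mu\cdot\sigma')/N$. These vectors satisfy $\sum_\mu|z_\mu|^2\le2\|W\|$. Fix a smooth function $\vartheta$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 beyond 2. For $0<\eta<1$, the truncated partition function $\hat Z_A$ is obtained by multiplying each such contribution by $\vartheta(|z_\mu|/\eta)$. We write

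$$\Phi_M(A)=N^{-1}\mathrm E\ln Z_A,\qquad\hat\Phi_M(A)=N^{-1}\mathrm E\ln\hat Z_A,$$

with a superscript B or G when needed. Brackets $\langle\cdot\rangle$ denote Gibbs averages.

**Lemma 1.** *Let $F$ be $\ln Z_A$ or $\ln\hat Z_A$, for either kind of patterns. For each $\varepsilon>0$, the probability that $|F-\mathrm EF|>\varepsilon N$ is exponentially small in $N$.*

*Proof.* The component of $\nabla F$ belonging to $X_{i\mu}$ is at most $C(\langle|z_\mu|\rangle+1/N)$ in size, so $|\nabla F|^2\le CN(\|W\|+1)$. Given $\Xi$, (F4) and (F2) yield $\mathrm Ee^{\theta(F-\mathrm EF)}\le e^{C\theta^2N}$ for small $|\theta|$. Changing one entry of $\Xi$ changes $F$ by $O(1)$, so the bounded-differences inequality controls the conditional mean. ∎

For the rest of this section let $\alpha\ge9/4$ and $a=\alpha-1$. Call a number $\gamma$ *admissible* if

$$1-\sqrt\alpha<\gamma\le1+\sqrt\alpha/3,\tag{6}$$

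and call $A$ admissible if all its eigenvalues are. Define

$$D_\gamma(y)=1-\gamma+\frac{\gamma(a+\gamma)}y,\qquad \ell(r)=\frac r{1-r}-r-\frac45r^4\quad(0\le r<1).$$

The function $\ell$ vanishes at zero and is increasing, since its Taylor coefficients are non-negative.

**Lemma 2.** *For admissible $\gamma$, the function $D_\gamma$ is positive on the support of (5), and*

$$\overline{\ln D_\gamma}=\gamma-a\ln(1+\gamma/a),\tag{7}$$

$$\overline{\ln(1+\ell(r)/D_\gamma)}\ \ge\ (1-r)\ell(r)-\ln(1-r^2)-r^2.\tag{8}$$

*Proof.* We have $yD_\gamma(y)=|\sqrt\alpha+(1-\gamma)e^{i\phi}|^2>0$. Since $\int_0^\pi\sin^2\phi\,|1+xe^{i\phi}|^{-2}d\phi=\pi/2$ for real $|x|<1$, it follows that

$$\overline{1/D_\gamma}=1.\tag{9}$$

Hence $\overline{1/(yD_\gamma)}=1/(a+\gamma)$. The derivative of $\overline{\ln D_\gamma}$ with respect to $\gamma$ is therefore $\gamma/(a+\gamma)$, which gives (7).

Given $r$, choose $\theta\in(0,1]$ with $1-r=\theta(a+\theta\gamma)/(a+\gamma)$. Then $\theta\gamma$ is admissible, and substitution gives

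$$\frac{D_{\theta\gamma}}{1-r}=D_\gamma+\frac r{1-r}-r\omega,\qquad \omega=\frac{\gamma^2}{a+\gamma(\theta+1-r)}.\tag{10}$$

We claim that $\omega\le1+\frac45r^3$. If $\gamma\le0$, the denominator is at least $a+2\gamma$, which exceeds $\gamma^2$ by (6). If $\gamma>0$, then $\theta\ge1-r$ and

$$\frac1\omega\ge r\,\frac a{\gamma^2}+(1-r)\,\frac{a+2\gamma}{\gamma^2}.$$

Both fractions decrease with $\gamma$. At $\gamma=1+\sqrt\alpha/3\ge3/2$ they equal $(3-4/\gamma)(3-2/\gamma)\ge5/9$ and $1+8(1-1/\gamma)^2\ge17/9$, respectively. Thus $\omega\le9/(17-12r)$, and the claim follows from

$$(17-12r)(5+4r^3)-45=4(1-r)(10-5r-5r^2+12r^3)\ge0.$$

Equations (9) and (10) now give $\overline{1/(D_\gamma+\ell(r))}\ge1-r$. So the left-hand side of (8) is at least

$$\int_0^r(1-x)\ell'(x)\,dx=(1-r)\ell(r)-\ln(1-r)-r-\frac{r^2}2-\frac{4r^5}{25}.$$

This proves (8), because $\ln(1+r)-r+r^2/2\ge r^3/6\ge4r^5/25$. ∎

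Fix admissible $\gamma_1,\dots,\gamma_k$ and a sequence $\zeta_N\to0$. Put $A_0=\mathrm{diag}(\gamma_j)$ and $\mathcal D=\frac12\sum_j\overline{\ln D_{\gamma_j}}$. Call a symmetric matrix $Y$ *regular* if its eigenvalues lie within $\zeta_N$ of the support of (5) and their empirical law is within Lévy distance $\zeta_N$ of (5). A *frame* is a matrix with $N$ rows and orthonormal columns. A frame $U$ with $k$ columns *matches* $Y$ if

$$\|U^{\mathsf T}Y^{-1}U-(aI+A_0)^{-1}\|<\zeta_N.$$

**Lemma 3.** *For Gaussian patterns, uniformly in the frames $U$ and $U'$,*

$$\Pr(W\text{ is regular and both frames match it})\le\exp\Big\{-2N\mathcal D+\frac N2\|U^{\mathsf T}U'\|_F^2+o(N)\Big\}.$$

*Proof.* We need an elementary inequality. If $P\succ0$ and $Q\succeq0$ have eigenvalues $p_j,q_i$ and orthonormal eigenvectors $e_j,e_i'$, then

$$\ln\det(P+Q)\ge\sum_{i,j}(e_j\cdot e_i')^2\ln(p_j+q_i).\tag{11}$$

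To see this, maximise $\operatorname{tr}(2K-K^{\mathsf T}PK-KQK^{\mathsf T})$ over matrices $K$. The maximum is $\sum(e_j\cdot e_i')^2/(p_j+q_i)$, while $K=(P+Q)^{-1}$ gives $\operatorname{tr}(P+Q)^{-1}$. Hence, when $P$ is replaced by $P+xI$, the left side of (11) minus the right side is non-increasing in $x$. It tends to zero as $x\to\infty$, which proves (11).

Let $r_1,\dots,r_k$ be the singular values of $U^{\mathsf T}U'$. Matching is an open condition and our estimates will be uniform, so by Fatou's lemma we may assume all $r_i<1$. The Gram matrix $\Gamma$ of $[U,U']$ has eigenvalues $1\pm r_i$. Let $\Lambda$ have the same eigenvectors, with eigenvalue $\ell(r_i)$ in place of $1-r_i$ and zero in place of $1+r_i$. Let $\mathbf D(y)$ be the diagonal matrix that lists $D_{\gamma_1}(y),\dots,D_{\gamma_k}(y)$ twice, and put

$$\Omega(y)=\mathbf D(y)+\Lambda-\Gamma^{-1}.$$

This matrix is bounded uniformly in the $r_i$, because $\ell(r)-1/(1-r)$ is bounded.

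Condition on a regular spectrum $y_1,\dots,y_N$. In the eigenbasis of $W$, the matrix $[U,U']$ has the law of $V=O\Gamma^{1/2}$, where $O$ is a uniform frame with $2k$ columns. For a matrix $V$ with rows $V_n$ set $\mathcal Q(V)=\sum_nV_n\cdot\Omega(y_n)V_n$. Matching implies $U_j\cdot D_{\gamma_j}(W)U_j=1+o(1)$ for each column $U_j$. So if both frames match,

$$\mathcal Q(V)=\operatorname{tr}\Lambda\Gamma+o(1).$$

An $N\times2k$ matrix of independent centred Gaussian entries of variance $1/N$ has polar decomposition $OS$, with $S$ independent of $O$ and $\|S-I\|\le N^{-1/4}$ with probability at least $1/2$. Replacing $O$ by $OS$ thus costs a factor 2 in probability and an error $o(1)$ in $\mathcal Q$. Markov's inequality for $e^{-N\mathcal Q/2}$ and Gaussian integration then bound the conditional probability by

$$e^{\frac N2\operatorname{tr}\Lambda\Gamma+o(N)}\prod_n\big[\det\Gamma\,\det(\mathbf D(y_n)+\Lambda)\big]^{-1/2}.\tag{12}$$

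Apply (11) to $\mathbf D(y_n)+\Lambda$. The weights $(e_j\cdot e_i')^2$ are doubly stochastic and do not depend on $n$. The functions $\ln(D_{\gamma_j}(y)+x)$ are Lipschitz in $y$ near the support, uniformly in $x\ge0$, so their empirical averages may be replaced by (5). Lemma 2 then gives

$$\frac1N\sum_n\ln\det(\mathbf D(y_n)+\Lambda)\ge4\mathcal D+\operatorname{tr}\Lambda\Gamma-\ln\det\Gamma-\sum_ir_i^2-o(1).$$

Inserting this in (12) completes the proof. ∎

**Lemma 4.** *For admissible $A$, $\Phi^{\rm G}_M(A)\le\Phi^{\rm G}_M(0)+o(1)$.*

*Proof.* Write $A=O_AA_0O_A^{\mathsf T}$ with $O_A$ orthogonal, and put

$$U=\Xi(\Xi^{\mathsf T}\Xi)^{-1/2}O_A,\qquad Y=W+UA_0U^{\mathsf T}.$$

Call $\Xi$ typical if $\|\Xi^{\mathsf T}\Xi/N-I\|<\zeta_N$. In that case $\ln Z_A=\ln Z(Y)+o(N)$.

If $\zeta_N\to0$ slowly enough, then w.h.p. $\Xi$ is typical, $Y$ is regular and $U$ matches $Y$. Regularity follows from (F2) and (F3). For matching, use

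$$(U^{\mathsf T}Y^{-1}U)^{-1}=(U^{\mathsf T}W^{-1}U)^{-1}+A_0.$$

The first term on the right is $1/N$ times a $k\times k$ Wishart matrix with $M-N+k$ degrees of freedom, so it tends to $aI$.

The density of $W$ is proportional to $(\det W)^{(M-N-1)/2}e^{-N\operatorname{tr}W/2}$. On the event just described, the density of $Y$ given $\Xi$, divided by that of $W$, is therefore

$$\det(I-A_0U^{\mathsf T}Y^{-1}U)^{(M-N-1)/2}\,e^{N\operatorname{tr}A_0/2}=e^{N\mathcal D+o(N)},$$

where we used (7).

Let $\mathcal B$ be the set of matrices for which $\ln Z>N(\Phi_M^{\rm G}(0)+\varepsilon)$. Change measure from $Y$ to $W$, average over $\Xi$, and apply the Cauchy–Schwarz inequality in $W$. By lemma 3,

$$\Pr(Y\in\mathcal B)\le o(1)+e^{o(N)}\Pr(W\in\mathcal B)^{1/2}\Big(\mathrm E\big[e^{\frac N2\|U^{\mathsf T}U'\|_F^2};\ \Xi,\Xi'\text{ typical}\big]\Big)^{1/2},$$

where $U'$ is built from an independent copy $\Xi'$.

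The last exponent is at most $\frac12\sum_\mu|U'^{\mathsf T}\xi^\mu|^2+o(N)$, where the $\xi^\mu$ are the columns of $\Xi$. Each $|U'^{\mathsf T}\xi^\mu|^2$ is at most $N$, so (F1) with $\theta=1-1/N$ shows that the expectation is $e^{o(N)}$. By lemma 1, $\Pr(W\in\mathcal B)$ is exponentially small. Thus $\Pr(Y\in\mathcal B)\to0$ for every $\varepsilon>0$, and lemma 1 turns this into the stated bound on the mean. ∎

The passage to binary patterns needs care, because the network may condense on one of them. We deal with this by adding such patterns to the condensed block.

**Lemma 5.** *For admissible $A$, $\Phi^{\rm B}_M(A)\le\Phi^{\rm B}_M(0)+o(1)$.*

*Proof.* Fix $\eta$ and an integer $K>2[(1+\sqrt\alpha)^2+1]/\eta^2$. W.h.p. no pair of states has more than $K$ patterns with $|z_\mu|>\eta$. There are polynomially many sets of at most $K$ patterns, so lemma 1 can be applied to all of them at once. We establish five comparisons.

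(i) For either kind of patterns, $\Phi_{M-1}(A)\le\Phi_M(A)+\beta/N$. This is Jensen's inequality, since $\mathrm E\,Nz_{\mu1}z_{\mu2}\ge-1$ for each fixed pair.

(ii) $\Phi_M^{\rm B}(A)\le\hat\Phi^{\rm B}_{M-K}(A\oplus I_K)+o(1)$. Indeed, w.h.p. $Z_A$ is at most the sum, over sets of $K$ patterns, of the partition function in which all the other columns of $X$ are truncated. The $K$ untruncated patterns act as a condensed block $I_K$.

(iii) For either kind of patterns, $\hat\Phi_M(A)\le\Phi_M(A)+o(1)$. For each pair, the truncated exponent is at most the untruncated one with the patterns that have $|z_\mu|>\eta$ and $z_{\mu1}z_{\mu2}<0$ deleted. Sum over the possible deleted sets and use (i).

(iv) $\Phi_M^{\rm G}(0)\le\hat\Phi_M^{\rm G}(0)+o(1)$. Given $W$, the vector $X^{\mathsf T}\sigma/N$ is uniform on a sphere in $\mathbb R^M$ of radius at most $\|W\|^{1/2}$. The Gibbs weights depend only on $W$, so the Gibbs probability that $\max_\mu|z_\mu|>\eta$ tends to zero in probability.

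(v) $|\hat\Phi^{\rm B}_M(A)-\hat\Phi^{\rm G}_M(A)|\le C\eta+o(1)$, with $C$ independent of $A$ and $\eta$. As in [20], interpolate with $X_\theta=\sqrt\theta X^{\rm B}+\sqrt{1-\theta}X^{\rm G}$, and put $F=\ln\hat Z_A$. The first three derivatives of the exponent with respect to the entry $(i,\mu)$ are bounded by $C\min(|z_\mu|,\eta)$, $C/N$ and $C/(\eta N^2)$. Hence

$$|\partial_{i\mu}^3F|\le C\big[\eta\langle|z_\mu|^2\rangle+\eta/N+1/(\eta N^2)\big].$$

With a larger $C$, this also bounds the supremum over shifts of that entry by at most 2. Such shifts change the Gibbs weights by a bounded factor and $z_\mu$ by $O(1/N)$.

Now integrate by parts in $d\,\mathrm EF/d\theta$. For a random sign $x$ use $|\mathrm Exg(x)-\mathrm Eg'(x)|\le\sup_{[-1,1]}|g''|$. The second-derivative terms cancel, and summing the errors gives $|d\,\mathrm EF/d\theta|\le C\eta N+C/\eta$. This proves (v).

The matrix $A_K=A\oplus I_K$ is admissible. With $M'=M-K$, and omitting terms $o(1)$, the five comparisons and lemma 4 give

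$$\begin{aligned}\Phi^{\rm B}_M(A)&\le\hat\Phi^{\rm B}_{M'}(A_K)\le\Phi^{\rm G}_{M'}(A_K)+C\eta\le\Phi^{\rm G}_{M'}(0)+C\eta\\&\le\hat\Phi^{\rm B}_{M'}(0)+2C\eta\le\Phi^{\rm B}_M(0)+2C\eta.\end{aligned}$$

Let $N\to\infty$ and then $\eta\to0$. ∎

## 4. Results

We return to the network of section 2, with binary patterns. Define

$$\alpha_c=9(1-\nu)^2,\qquad J_*=\tfrac{13}2+4\ln\max\{5,c/2\},\tag{13}$$

so that $J_*<13$ for $c\le10$.

**Theorem 1.** *Let $c\ge4$ be even and $0\le\nu<1/2$, and consider the stationary process.*

*(a) If $\alpha>\alpha_c$, then for every $T>0$, every real $J_0$ and every $\varepsilon>0$, the property $|m^t|\le\varepsilon$ persists.*

*(b) If $0<\alpha<\alpha_c$ and $J_0\le-J_*$, there is a non-empty open interval of noise levels, contained in $[1.9\lambda,2\lambda]$, on which the network cycles. More precisely, for each $T$ in this interval there is an $\varepsilon>0$ such that the property*

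$$(f\cdot m^t)(f\cdot m^{t+1})\le-\varepsilon\tag{14}$$

*persists.*

In case (b) the staggered overlap $f\cdot m^t$ stays away from zero and changes sign at every step, without a single phase slip, for exponentially many steps.

*Proof of (a).* Here $\alpha>9/4$, $1-\sqrt\alpha<-\lambda$ and $2-\nu<1+\sqrt\alpha/3$. So $qA$ is admissible for some $q>1$. Let $\langle\cdot\rangle_0$ be the average with weights $w$, which do not depend on $\Xi$, and put $S=\beta Nm\cdot Am'$. W.h.p.,

$$\langle e^{qS}\rangle_0\le e^{o(N)},\qquad\langle e^S\rangle_0\ge e^{-o(N)},\qquad\langle\mathbf 1\{|m|>\varepsilon\}\rangle_0\le e^{-N\varepsilon^2/8}.$$

The first bound follows from lemmas 1 and 5. The second follows from Jensen's inequality and $\mathrm E\langle|S|\rangle_0\le2\beta c$. The third follows from $\mathrm Ee^{N|m|^2/4}\le2^{c/2}$. Hölder's inequality now gives

$$\Pi(|m|>\varepsilon)\le\exp\{-N(1-1/q)\varepsilon^2/8+o(N)\}.\qquad∎$$

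For the lower bounds we separate static from flipping units. Put $b=2\beta$ and

$$s=\frac{\sigma+\sigma'}2,\qquad\tau=\frac{\sigma-\sigma'}2,\qquad u=\frac{\Xi^{\mathsf T}s}N,\qquad v=\frac{\Xi^{\mathsf T}\tau}N.$$

The vectors $s$ and $\tau$ have disjoint supports, of sizes $N\delta$ and $N\rho$ with $\rho=1-\delta$. Moreover $\sigma\cdot W\sigma'=s\cdot Ws-\tau\cdot W\tau$ and $m\cdot Am'=u\cdot Au-v\cdot Av$.

For $b\delta\le1/10$, the sum of $\mathrm Ew$ over pairs with a given $\delta$ is $e^{N\varphi(\delta)+o(N)}$, where

$$\varphi(\delta)=\ln2+H(\delta)+\frac b2(J_0-\alpha)(2\delta-1)-\frac\alpha2\ln(1-b\delta)-\frac\alpha2\ln(1+b\rho)\tag{15}$$

and $H$ is the binary entropy. Here and below, the average over one pattern is replaced by its Gaussian value using the central limit theorem. Uniform integrability follows from (F1), and the error is uniform in the states.

We also need a bound valid for all $b$ and $\delta$. W.h.p. every pair satisfies

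$$s\cdot Ws+2N|u|^2\le N\delta[(1+\sqrt\alpha)^2+2]+o(N).$$

Substituting this gives $we^{bN|u|^2}\le e^{o(N)}\bar w$, where $\bar w$ depends on the patterns only through $\tau\cdot W\tau$. Since $\ln[(1+b)/(1+b\rho)]\le b\delta$, the sum over pairs with a given $\delta$ obeys

$$\frac1N\ln\sum\mathrm E\bar w\le\varphi(0)+H(\delta)+b\delta\Big(J_0+\sqrt\alpha+\frac32\Big)+o(1).\tag{16}$$

*Proof of (b).* We choose $T$, bound the weight of the pairs that violate (14), and then show that $Z_A$ is exponentially larger.

*Step 1: choice of the noise level.* Let $\delta_0=\max\{5,c/2\}^{-2}\le1/25$ and consider

$$1/\lambda\le b\le(1+\tfrac54\delta_0)/\lambda.\tag{17}$$

In this range $T\in[1.9\lambda,2\lambda]$, $\frac12\le b\le2.1$ and $\alpha b^2<10$. Also $b\lambda'<1$, because $\cos(2\pi/c)\le1-2\delta_0$.

On $(0,\delta_0]$ we have $\varphi''\le-25+5(1.2+1)<0$, and $\varphi'(0^+)=+\infty$. Thus $\varphi$ has a unique maximiser $\delta_*>0$ on $[0,\delta_0]$, and it depends continuously on $b$. The quantity $\chi=b(1-\delta_*)$ is below $1/\lambda$ at the left end of (17) and above $1/\lambda$ at the right end. Since $1/\lambda<2$ and $\alpha<(1+\lambda)^2$, there is an open interval of $b$ on which

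$$1/\lambda<\chi<2,\qquad\alpha x^2<1,\qquad\text{where }x=\chi/(1+\chi).\tag{18}$$

Fix such a $b$ and write $\varphi_*=\varphi(\delta_*)$.

*Step 2: pairs that do not oscillate.* The matrix $A'=A+\lambda ff^{\mathsf T}$ satisfies $m\cdot A'm'\le2|u|^2+\lambda'|v|^2$. For $\delta\le\delta_0$, (F1) gives

$$\mathrm Ee^{\beta Nm\cdot A'm'}\le[(1-2b\delta)(1-b\lambda')]^{-c/2}=O(1).$$

For $\delta>\delta_0$ we use (16) and $\mathrm Ee^{\beta N\lambda'|v|^2}=O(1)$. In this range $H(\delta)\le\delta(1-\ln\delta_0)$. Since $b\ge\frac12$, $\sqrt\alpha<3$ and $J_0\le-J_*$, the right-hand side of (16) is at most $\varphi(0)+o(1)$.

Markov's inequality therefore gives $Z_{A'}\le e^{N\varphi_*+o(N)}$ w.h.p. So the pairs that violate (14) contribute to $Z_A$ at most

$$\exp\{N(\varphi_*+\beta\lambda\varepsilon)+o(N)\}.\tag{19}$$

*Step 3: second moment of the noise.* Let $\mathcal S$ be the set of pairs with $n=\lceil N(1-\delta_*)\rceil$ flipping units. From now on $\rho=n/N$ and $\chi=b\rho$, so (18) still holds with a fixed margin for large $N$. For a pair in $\mathcal S$ put $g_\mu=X^\mu\cdot\tau/|\tau|$ and $\tilde g_\mu=X^\mu\cdot s/|s|$. Then

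$$w\propto\prod_\mu\exp\big(\tfrac12b\delta\,\tilde g_\mu^2-\tfrac12\chi g_\mu^2\big).$$

Under the law of $X$ tilted by $w$, the patterns remain independent and $N^{-1}\sum_\mu g_\mu^2\to\alpha/(1+\chi)$. Let $w^*$ equal $w$ when this sum is at least its tilted median, and zero otherwise. Then $\mathrm Ew^*\ge\frac12\mathrm Ew$. For $0\le\chi'\le\chi$, we may bound $w^*$ by replacing $\chi$ with $\chi'$ and multiplying by

$$\exp\Big\{-\frac{N\alpha(\chi-\chi')}{2(1+\chi)}+o(N)\Big\}.$$

Take two pairs in $\mathcal S$. Let $R$ be the $2\times2$ matrix of scalar products between their vectors $(\tau/|\tau|,s/|s|)$, with diagonal entries $r$ and $r_s$. Put

$$x'=\frac{\chi'}{1+\chi'},\qquad x_s=\frac{b\delta}{1-b\delta},\qquad z=\frac{1-x'}{1-x},\qquad B=\mathrm{diag}(-x',x_s).$$

Gaussian integration gives

$$\frac1N\ln\frac{\mathrm Ew_1^*w_2^*}{(\mathrm Ew)^2}\le\alpha\Big(\ln z-1+\frac1z\Big)-\frac\alpha2\ln\det(I-BRBR^{\mathsf T})+o(1).\tag{20}$$

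The entries of $B$ have opposite signs and $\det(BRBR^{\mathsf T})\ge0$. The determinant in (20) is therefore at least $1-y-y_s$, where $y=x'^2r^2$ and $y_s=x_s^2r_s^2$.

Choose $x'=x(1-q)$ with $q=r^2/9$, and recall that $x\le2/3$. Three estimates control (20).

* Since $0\le z-1\le xr^2/3$, we have $\ln z-1+1/z\le(z-1)^2/2\le x^2r^4/18$.
* Since $y\le4q(1-q)^2\le1-(1-q)^4$,
$$-\ln(1-y)\le y+\frac{y^2}{2(1-y)}\le x^2\Big[r^2(1-q)^2+\frac29r^4\Big]=x^2\Big(r^2+\frac{r^6}{81}\Big).$$
* Since $x_s\le3x\delta/(1-3\delta)\le\frac72x\delta<\frac1{10}$, we have $1-y-y_s>\frac12$. Including $y_s$ thus raises $-\ln(1-y)$ by at most $2y_s\le x^2\delta r_s^2$.

As $\frac1{18}+\frac1{162}<\frac1{16}$, the right-hand side of (20) is at most $\alpha x^2\mathcal I+o(1)$, where

$$\mathcal I=\frac{r^2}2+\frac{r^4}{16}+\frac{\delta r_s^2}2.$$

We claim that two uniform elements of $\mathcal S$ have given values of $(r,r_s)$ with probability at most $e^{-N\mathcal I+o(N)}$. Suppose they share $N(\rho^2+d)\le N\rho$ flipping units, and hence $N(\delta^2+d)\le N\delta$ static ones. By Stirling's formula and Pinsker's inequality, this has probability at most $e^{-8Nd^2+o(N)}$. Given the supports, the signs are independent. A sum of $l$ signs equals $l\theta$ with probability at most $e^{-l(\theta^2/2+\theta^4/12)}$. The total rate is therefore at least

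$$8d^2+\frac{r^2}2\Big(1-\frac d{\rho^2}\Big)+\frac{\rho r^4}{12}+\frac{\delta r_s^2}2\ \ge\ \frac{r^2}2+\Big(\frac\rho{12}-\frac1{128\rho^4}\Big)r^4+\frac{\delta r_s^2}2.$$

This is at least $\mathcal I$ because $\rho\ge24/25$, which proves the claim.

Put $\eta_0=(1-\alpha x^2)/2$, which is bounded away from zero, and define sums over $\mathcal S$ and $\mathcal S\times\mathcal S$ by

$$S_1=\sum w^*,\qquad S_2=\sum w_1^*w_2^*\,e^{N\eta_0r^2}\ge S_1^2.$$

We have shown that $\mathrm ES_1=e^{N\varphi_*+o(N)}$ and $\mathrm ES_2\le e^{o(N)}(\mathrm ES_1)^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-o(N)}$ over $X$,

$$S_1\ge e^{N\varphi_*-o(N)},\qquad\langle e^{N\eta_0r^2}\rangle_*\le e^{o(N)}.\tag{21}$$

Here $\langle\cdot\rangle_*$ averages over independent samples with weights $w^*/S_1$.

*Step 4: gain from the sequence.* Fix an $X$ that satisfies (21), and average over $\Xi$ only. For fixed $0<h<1$ let $L=\langle e^{Nhf\cdot v}\rangle_*$. The constants below do not depend on $h$. By (F1) and (21),

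$$\mathrm EL=\cosh^{cn}(h/\sqrt c)\ge e^{n(h^2/2-h^4/12)},$$

$$\mathrm EL^2\le\langle e^{nh^2(1+r)}\rangle_*\le e^{nh^2+Nh^4/(4\eta_0)+o(N)}.$$

Hence $\Pr(L\ge\frac12\mathrm EL)\ge e^{-CNh^4}$ for large $N$. One entry of $\Xi$ changes $\ln L$ by at most $2h/\sqrt c$. So a deviation of size $d$ from the mean of $\ln L$ has probability at most $2e^{-d^2/(2Nh^2)}$. These two facts imply that w.h.p.

$$\ln L\ge nh^2/2-C_1Nh^3.$$

Let $\Delta=|u|^2+|v-(f\cdot v)f|^2$. Gaussian linearisation and (F1) give

$$\mathrm E\langle e^{Nhf\cdot v+N\Delta/4}\rangle_*\le2^ce^{nh^2/2}.$$

So w.h.p. at least half of $L$ comes from pairs with $\Delta\le4(C_1+1)h^3$. Every pair satisfies

$$\beta\,m\cdot Am'\ge\frac{b\lambda}2(f\cdot v)^2-b\Delta\ge hf\cdot v-\frac{h^2}{2b\lambda}-b\Delta.$$

It follows that

$$\frac1N\ln Z_A\ge\varphi_*+\frac{h^2}{2b}\Big(\chi-\frac1\lambda\Big)-C_2h^3-o(1).$$

By (18), for small $h$ the right-hand side exceeds $\varphi_*+2\kappa_1$, with some $\kappa_1>0$. This bound holds with probability at least $e^{-o(N)}$ over all the patterns. Lemma 1 therefore gives $\ln Z_A\ge N(\varphi_*+\kappa_1)$ w.h.p. Comparison with (19), for $\varepsilon=\kappa_1/(2\beta\lambda)$, shows that (14) fails with exponentially small probability. ∎

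Theorem 1 takes $t\to\infty$ before $N\to\infty$, while the mean-field dynamics of [4] takes the limits in the opposite order. The bound (16) also gives a result in that order, at the values of $c$, $\nu$ and $T$ used in [4], with a stronger inhibition and a different stimulus.

**Theorem 2.** *Let $c=10$, $\nu=0.1$, $T=0.2$, $J_0\le-4$ and $0<\alpha\le1.1$. Start the network from*

$$\sigma_i^0=\operatorname{sgn}(\xi_i^1-\xi_i^2+\dots+\xi_i^9).$$

*Then the property $m^t\cdot m^{t+1}\le-1/64$ persists.*

*Proof.* Here $b=10$ and $\lambda=1.7$. Let $\mathcal B$ be the set of pairs with $m\cdot m'=|u|^2-|v|^2>-1/64$. W.h.p., all pairs in $\mathcal B$ satisfy

$$m\cdot Am'\le2|u|^2+\lambda(\delta+1/64)+o(1).$$

We have $J_0+\sqrt\alpha+\frac32+\frac\lambda2\le-0.6$, and $\max_\delta[H(\delta)-6\delta]=\ln(1+e^{-6})$. By (16), the contribution of $\mathcal B$ to $Z_A$ therefore has, w.h.p., exponential rate at most

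$$\ln2+\alpha\big(5-\tfrac12\ln11\big)-5J_0+\ln(1+e^{-6})+\tfrac{17}{128}<5.02-5J_0.$$

In the limit, the stimulus has alternating overlaps $\pm35/128$ with the first nine patterns and zero overlap with the tenth. It is independent of $X$, so $\sigma^0\cdot W\sigma^0/N\to\alpha$. The single term $(\sigma^0,-\sigma^0)$ of $Z_A$ thus has rate

$$5\times13.5\times(35/128)^2-5J_0>5.04-5J_0.$$

By stationarity of $\Pi$, for every $t$,

$$\Pr\big((\sigma^t,\sigma^{t+1})\in\mathcal B\mid\sigma^0\big)\le\frac{\Pi(\mathcal B)}{\Pi(\sigma^0,-\sigma^0)}\le e^{-N/100}.\qquad∎$$

## 5. Summary and conclusions

For an even sequence of length $c\ge4$ and $\nu<1/2$, the loads at which the stationary network can oscillate along the stored sequence have supremum $9(1-\nu)^2$. For the model with $c=10$ and $\nu=0.1$ this is $7.29$, more than fourteen times the load at which cycles were reported in [4]. Every fixed $J_0\le-J_*$ reaches this supremum, and no stronger inhibition or other positive noise level goes beyond it.

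The large value comes from the asymmetry of the Hebbian spectrum. A positive eigenvalue of $A$ must exceed $\sqrt\alpha+1$ to stand out from the noise, while a negative one need only exceed $\sqrt\alpha-1$ in size. Cycles use the negative end. The top eigenvalue $2-\nu$, which supports fixed points, is absorbed into the noise spectrum at the load $(1-\nu)^2$, nine times smaller. This gives a quantitative basis to the remark in [4] that purely Hebbian noise favours cycles.

The results do not contradict the decay seen in [4] at $\alpha=0.7$, which concerns another self-interaction and a single-pattern stimulus. Theorem 1 gives no bound on the time needed to reach the stationary process, and that time may be long under strong inhibition. Oscillation from a prescribed stimulus has been proved only for the parameters of theorem 2, and whether it extends to $\alpha_c$ remains open. We have not treated the load $\alpha=\alpha_c$ itself, the exact capacity for odd $c$ or for $\nu\ge1/2$, or noise patterns stored with a sequential rule.
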